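\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{When Do Bids Identify Private Values?\\ First Price Auctions with Unknown Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given the distribution of bids in a first price auction, we ask what can be learned about private values when the analyst does not know what bidders knew about each other. Suppose that values are independent and that bids are i.i.d.\ and regular, and let a directed graph record whose information may leak to whom. We show that a bidder's value distribution is point identified, by the inversion formula of Guerre, Perrigne and Vuong, if and only if no cycle of the graph can be reached from him. Otherwise no interior quantile is identified. When leaks are unrestricted, the identified set for bidder surplus is exactly the half line that starts at the textbook estimate, even if values are known to be i.i.d. This disproves a point identification claim of Syrgkanis, Tamer and Ziani. We also give a closed form for the identified set of winners' values when both correlation and information are unrestricted. It consists of the distributions under which, at every bid, the harmonic mean of the winner's markup is at least the textbook markup. Sharp pointwise bounds on the value distribution follow.
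\end{abstract}

\section{Introduction}

Much of the empirical literature on first price auctions rests on one argument, due to \citet*{GPV} (GPV). A bidder best responds to the distribution of rival bids. That distribution can be estimated, and so his first order condition reveals his value. With $n$ bidders whose bids are i.i.d.\ with distribution $G$ and density $g$, the bid $b$ is assigned the value
\begin{equation}\label{eq:gpv}
\xi(b)=b+\frac{G(b)}{(n-1)g(b)} .
\end{equation}
\citet*{LPV} extend the argument to affiliated values.

The argument requires that a bidder's own value is all he knows about his rivals. Firms that share suppliers, consultants or former employees may know more, and auction data seldom say whether they do. \citet*{STZ} (STZ) therefore propose inference that is valid under every information structure, and they express the resulting identified sets through linear programs. For independent private values (IPV) they go further, and state that the inversion formula continues to point identify the value distribution when bids have a density.\footnote{We refer to Section 4.1 of the October 2017 version.}

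In this paper we determine when the formula is robust to information. We take the data that are most favorable to it: bids are i.i.d.\ and $\xi$ is increasing, so the textbook model fits exactly. We draw an edge $i\to j$ if bidder $j$ may learn something about bidder $i$. Our main result is a dichotomy (Theorem \ref{thm:main}).
\begin{itemize}
\item If no cycle can be reached from $i$, then \eqref{eq:gpv} identifies his value distribution, whatever the form and precision of the signals.
\item If a cycle can be reached from $i$, then no interior quantile of his value distribution is identified. Other independent values generate exactly the same i.i.d.\ bids.
\end{itemize}
Two bidders who may learn about each other already form a cycle, so the statement in STZ is false. The failure can be large. With unrestricted leaks, the identified set for bidder surplus is $[S^*,\infty]$, where $S^*$ is the GPV estimate, and this remains so if values are known to be i.i.d.\ (Theorem \ref{thm:surplus}).

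The positive half comes from an observable moment. Weight each win by the inverse of the probability with which that bid would win against an independent draw of the rivals' bids. Independent bids make the average weight equal to one. If a bidder's value does not affect his rivals' bids, then any profitable use of information pushes the average above one. The negative half comes from a way of concealing information. A rival can adjust his bid in response to a leak while leaving the joint distribution of bids unchanged, provided that his bid is not already a function of his value. His bid can be noisy in this way if he is himself the source of a leak. Around a cycle, these requirements support one another.

We also show what the formula measures in general. Allow arbitrary correlation in values and arbitrary information, which includes arbitrary unobserved heterogeneity. Then the textbook markup is a lower bound on the harmonic mean of the winner's true markup, and the data place no other restriction on winners' values (Theorem \ref{thm:winner}). This gives sharp closed-form bounds on surplus and on the value distribution.

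The closest work to ours is STZ, whose question and framework we adopt. That framework builds on \citet{BM} and on \citet*{BBM17}, who start from the value distribution and bound bids. \citet{KC} and \citet{FM} study equilibria in which bidders have particular information about rivals' values. We hold the bid distribution fixed and ask which value distributions can produce it. \citet{Kras} and \citet{Armstrong} identify and bound values under unobserved heterogeneity, keeping independence conditional on what bidders commonly observe. Our bounds are in the tradition of \citet{HT}.

Two ingredients of our proofs have precedents. \citet*{CKNO} average incentive constraints over unobserved information in order to detect collusion, and we average in the same way for the necessity part of Theorem \ref{thm:winner}. Beliefs that make a bidder indifferent over a range of bids play the role here that they play in \citet*{BBM15,BBM17}. Outside auctions, \citet{MR} study entry games with unknown information, and \citet*{DELZ} characterize the priors that are consistent with a decision maker's choice frequencies.

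Section \ref{sec:setup} sets up the problem. Section \ref{sec:pv} treats general private values. Section \ref{sec:ipv} proves the dichotomy, and Section \ref{sec:surplus} gives the identified set for surplus under independence. The Appendix contains the construction for that last result.

\section{Bayes-Correlated Equilibria and Information Leaks}\label{sec:setup}

There are $n\ge2$ risk neutral bidders in a first price auction with no reserve price. Bidder $i$ knows his value $v_i\ge0$ and receives a signal $t_i$. His \emph{type} is $z_i=(v_i,t_i)$. We include private randomization in the signal, so that his bid $b_i\ge 0$ is a function of his type. Let $Y_i=\max_{j\ne i}b_j$. The \emph{belief} of type $z$ is
\[
K_z(y)=\Pr[Y_i<y\mid z_i=z].
\]

\begin{defn}[Rationalization]
A joint distribution of types and bids \emph{rationalizes} a bid distribution $\phi$ if the bids have distribution $\phi$ and, for every bidder, almost every type $z$ with value $v$ and bid $b$ satisfies $b\le v$ and
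\begin{equation}\label{eq:ob}
(v-b)K_z(b)\ \ge\ (v-y)K_z(y)\qquad\text{for all }y\ge0 .
\end{equation}
\end{defn}

None of our bid distributions has ties for the highest bid, so \eqref{eq:ob} is the Bayes-Nash condition under any tie-breaking rule. The induced distributions of values and bids are the Bayes-correlated equilibria of \citet{BM} in which each bidder knows his value and does not bid above it. The restriction $b\le v$ is that of \citet{HT}. All our constructions obey it, so our negative results also hold without it.

\begin{defn}[Leaks]
Let $\Gamma$ be a directed graph on the bidders, without loops. The signals \emph{respect} $\Gamma$ if there is a random element $\omega$, independent of the values, such that each $t_j$ is a function of $\omega$, of $v_j$, and of the values $v_i$ with $i\to j$.
\end{defn}

The common element $\omega$ allows correlated noise, and it allows the information structure to vary from one auction to the next. The complete graph permits every information structure.

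\subsection{The Identification Question}

The analyst knows $\phi$. The identified set for an object is the set of values it takes over all rationalizations that satisfy the maintained assumptions. We focus on the distribution $F_i$ of $v_i$ and on the surplus
\[
S_i=\E\big[(v_i-b_i)1\{i\text{ wins}\}\big].
\]

\section{Private Value Auctions}\label{sec:pv}

We begin with no restriction on correlation or on information. Let $K_i(y|b)=\Pr[Y_i<y\mid b_i=b]$. Suppose that, for almost every $b$, this function of $y$ is continuous, is positive at $y=b$, and has a derivative $k_i(b)>0$ there. The textbook markup and value are
\[
m_i(b)=\frac{K_i(b|b)}{k_i(b)},\qquad \xi_i(b)=b+m_i(b).
\]
Call $\phi$ \emph{invertible} if, in addition, $b$ maximizes $(\xi_i(b)-y)K_i(y|b)$ over $y$, for every $i$ and almost every $b$. This says that the textbook model fits the data. Bids may be correlated and asymmetric.

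\begin{theorem}\label{thm:winner}
Let $\phi$ be invertible. There is a rationalization in which, for each $i$, the value of bidder $i$ conditional on winning with bid $b$ has distribution $\nu_i(\cdot|b)$ if and only if, for each $i$ and almost every $b$, $\nu_i(\cdot|b)$ is concentrated on $(b,\infty)$ and
\begin{equation}\label{eq:harm}
\int\frac{\nu_i(dv|b)}{v-b}\ \le\ \frac1{m_i(b)} .
\end{equation}
\end{theorem}

\begin{proof}
We drop the index $i$. For necessity, take $y<b$ and rewrite \eqref{eq:ob} as
\[
\frac{K_z(b)}{v-y}\le\frac{K_z(b)-K_z(y)}{b-y}.
\]
Average over the types that bid $b$, and let $y\uparrow b$. Monotone convergence gives $\E[K_z(b)/(v-b)\mid b]\le k(b)$. Dividing by $K(b|b)$ gives \eqref{eq:harm}, and shows that $v>b$ for winners.

For sufficiency, draw the bids from $\phi$ and let each bidder's signal be his bid. Give every loser a value equal to his bid. A loser then knows that he loses, and has no profitable deviation. It remains to couple the winner's value $v\sim\nu(\cdot|b)$ with the highest rival bid $Y$, whose conditional distribution function is $\bar K(y)=K(y|b)/K(b|b)$ for $y\le b$.

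Given $v$, draw $X<b$ with $\Pr[X\le y\mid v]=(v-b)/(v-y)$. Let $H$ be the distribution function of $X$ given $b$. It is continuous and strictly increasing on $(-\infty,b]$. By Jensen's inequality, \eqref{eq:harm} and invertibility,
\[
H(y)=\int\frac{\nu(dv|b)}{1+\frac{b-y}{v-b}}\ \ge\ \frac1{1+\frac{b-y}{m(b)}}=\frac{\xi(b)-b}{\xi(b)-y}\ \ge\ \bar K(y).
\]
Let $Y$ be the $H(X)$-quantile of $\bar K$. Then $Y$ has distribution $\bar K$ and $Y\ge X$. Hence $\Pr[Y<y\mid v]\le(v-b)/(v-y)$, which is \eqref{eq:ob} for $y<b$. The winner knows that he wins, so he gains nothing from a higher bid.
\end{proof}

The derivation in STZ uses $K_i(\cdot|b)$ as the belief of a bidder who bids $b$. That bidder also conditions on his value, and $K_i(\cdot|b)$ is only the average of the beliefs of the types who bid $b$. Inequality \eqref{eq:harm} is what survives the averaging. It leads to the following bounds.

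\begin{corollary}\label{cor:bounds}
Let $\phi$ be invertible. Then $S_i\ge\E[m_i(b_i)1\{i\text{ wins}\}]$, and for every $x>0$,
\begin{align*}
\Pr[v_i<x]&\ \ge\ \E\Big[1\{b_i<x\}\sup_{b_i\le y<x}\Big(K_i(y|b_i)-K_i(b_i|b_i)\,\frac{x-b_i}{x-y}\Big)\Big],\\
\Pr[v_i<x]&\ \le\ \E\Big[1\{b_i<x\}\Big(1-k_i(b_i)\,(\xi_i(b_i)-x)^+\Big)\Big].
\end{align*}
None of the three bounds can be improved.
\end{corollary}

\begin{proof}
A mean is at least the harmonic mean, which gives the bound on $S_i$. The textbook model attains it. For the other two bounds we drop $i$ and condition on a bid $b<x$, since $b\ge x$ implies $v\ge x$.

\emph{Upper bound.} By \eqref{eq:harm} and Markov's inequality, a winner has $v<x$ with probability at most $(x-b)/m(b)$. So $\Pr[v\ge x\mid b]\ge k(b)(\xi(b)-x)^+$. To approach the bound, apply the construction in Theorem \ref{thm:winner}. If $x\le\xi(b)$, give the winner the markup $(1-\delta)(x-b)$ with probability $(1-\delta)^2(x-b)/m(b)$, and the markup $m(b)/\delta$ otherwise. At all other bids give him the markup $m(b)$. Then let $\delta\to0$.

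\emph{Lower bound.} For $b\le y<x$, a type with $v\ge x$ has $K_z(y)\le K_z(b)(x-b)/(x-y)$ by \eqref{eq:ob}. Hence $K(y|b)\le\Pr[v<x\mid b]+h(y)$, where $h(y)=K(b|b)(x-b)/(x-y)$. This gives the bound.

To attain it, let signals be bids, and set $v=\xi(b)$ for the other bidders and whenever $\xi(b)\ge x$. If $\xi(b)<x$, define $\Lambda(y)=0$ for $y<b$, and otherwise
\[
\Lambda(y)=\sup\{K(y'|b)-h(y'):\ b\le y'\le y,\ y'<x\}.
\]
Since $h$ is increasing, both $\Lambda$ and $K(\cdot|b)-\Lambda$ are nondecreasing. They therefore split the conditional distribution of $Y$ into two parts. Assign the value $b$ on the first part and the value $x$ on the second. The first type always loses and has no profitable deviation. The second does not gain by bidding higher, because $K(\cdot|b)-\Lambda\le h$ on $[b,x)$. He does not gain by bidding lower, because $x>\xi(b)$ and $\phi$ is invertible.
\end{proof}

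For example, take two independent bids that are uniform on $[0,1]$. For $x\le1$ the textbook model gives $F(x)=x/2$, and the sharp bounds are $(\frac12-\frac\pi8)x^2\le F(x)\le x-\frac{x^2}4$.

\section{Independent Private Values}\label{sec:ipv}

The extreme rationalizations above use correlated values. We now impose that values are independent, and we suppose that the bids are i.i.d.\ with distribution $G$. Write $K=G^{n-1}$ and $\lambda=K'/K$, so that \eqref{eq:gpv} reads $\xi(b)=b+1/\lambda(b)$.

\begin{defn}[Regularity]
$G$ is \emph{regular} if it is continuous with support $[0,1]$, and on $(0,1]$ it is three times continuously differentiable with $g>0$ and $\xi'>0$.
\end{defn}

Regularity implies $\xi(0+)=0$, since otherwise $\lambda$ would be bounded near zero, contradicting $K(0)=0$. The payoff $(v-y)K(y)$ has derivative $(v-\xi(y))K'(y)$. For $v>0$ it therefore has a unique maximizer $\beta(v)$, which equals $\xi^{-1}(v)$ if $v\le\xi(1)$ and equals $1$ otherwise. The function $\beta$ is nondecreasing and satisfies $\beta(v)<v$. Let $F^*=G\circ\beta$ be the GPV value distribution. Our main result is the following.

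\begin{theorem}\label{thm:main}
Let the bids be i.i.d.\ with a regular distribution $G$. Consider rationalizations with independent values and with signals that respect $\Gamma$. Let $W$ be the set of bidders from whom a directed cycle of $\Gamma$ can be reached.
\begin{enumerate}
\item[(i)] If $i\notin W$, then $F_i=F^*$ in every such rationalization. If $\Gamma$ is acyclic then, in addition, almost surely the bidder with the highest value $v$ wins and pays $\beta(v)$.
\item[(ii)] Let $W$ be nonempty and $0<x<\xi(1)$. There is such a rationalization in which all bidders in $W$ have the same value distribution $F$ and $F(x)>F^*(x)$. There is another with $F(x)<F^*(x)$. In both, $F$ has the same support as $F^*$ and a positive continuous density on $(0,\xi(1))$.
\end{enumerate}
\end{theorem}

A bidder with no outgoing edge is not in $W$, and if there is no such bidder then everyone is in $W$. This settles the symmetric model as well.

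\begin{corollary}
If values are known to be i.i.d., then their distribution is point identified if and only if some bidder has no outgoing edge in $\Gamma$.
\end{corollary}

\subsection{Point Identification without Cycles}

The proof proceeds against the direction of the leaks. The difficulty is that a bidder who learns that he will lose can bid almost anything, and his bid may then depend on a rival's value. The induction shows that such bids stay too low to matter.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $c_j=\beta(v_j)$ and let $P=\max_jb_j$ be the price. For a set $D$ of bidders, let $b^D$ be the bid vector in which $c_j$ replaces $b_j$ for each $j\in D$. Consider two statements:
\begin{enumerate}
\item[(a)] the coordinates of $b^D$ are i.i.d.\ with distribution $G$;
\item[(b)] almost surely, $\max\{b_j,\beta(P)\}=\max\{c_j,\beta(P)\}$ for all $j\in D$.
\end{enumerate}
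Both hold for $D=\emptyset$. The bidders outside $W$ can be listed so that each comes after all of his out-neighbors. So it suffices to suppose that (a) and (b) hold for $D$, to take $i\notin D$ whose out-neighbors all lie in $D$, and to prove that $F_i=F^*$ and that (a) and (b) hold for $D\cup\{i\}$. The last claim of (i) follows from (b) with $D$ the set of all bidders, because $\beta(P)<P$.

\emph{Step 1: bidder $i$ can secure the textbook payoff.} The vector $b^D_{-i}$ is a function of $(v_{-i},\omega)$, so it is independent of $v_i$. Let $Y^*$ be its largest coordinate. By (a), $Y^*$ has distribution $K$. By (b),
\[
\max\{Y_i,\beta(P)\}=\max\{Y^*,\beta(P)\}.
\]
If $i$ loses, then $Y_i=P>\beta(P)$, and so $Y_i=Y^*$. If $i$ wins, then $\beta(P)=\beta(b_i)\le c_i$, because $b_i\le v_i$. In that case $Y^*<c_i$ implies $Y_i<c_i$, except on the null event $Y_i=\beta(b_i)$. So a deviation to $c_i$ wins almost surely whenever $Y^*<c_i$. Writing $U(v)=(v-\beta(v))K(\beta(v))>0$, we obtain from \eqref{eq:ob}
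\begin{equation}\label{eq:secure}
\E\big[(v_i-b_i)1\{i\text{ wins}\}\mid v_i\big]\ \ge\ U(v_i).
\end{equation}

\emph{Step 2: independence of the bids leaves no slack.} Define
\[
r=\frac{1\{i\text{ wins}\}}{K(b_i)},\qquad e=\frac{(v_i-b_i)K(b_i)}{U(v_i)} .
\]
Then $0\le e\le1$, and $e=1$ only if $b_i=c_i$. Inequality \eqref{eq:secure} says that $\E[re\mid v_i]\ge1$. Independence of the bids gives $\E[r\mid b_i]=1$. Hence
\begin{equation}\label{eq:key}
1\le\E[re]\le\E[r]=1 .
\end{equation}
It follows that $b_i=c_i$ almost surely when $i$ wins, and that $\E[r\mid v_i]=1$. For bounded $f$,
\[
\E[f(c_i)]=\E[rf(c_i)]=\E[rf(b_i)]=\E[f(b_i)].
\]
So $c_i$ has distribution $G$. In particular $c_i<1$ and $v_i=\xi(c_i)$ almost surely, which gives $F_i=F^*$. Since $c_i$ is independent of $b^D_{-i}$, (a) holds for $D\cup\{i\}$.

\emph{Step 3: the other bids of $i$ are low.} Bidder $i$ knows whether the event $N=\{b_i\ne c_i\}$ has occurred. On $N$ he loses almost surely, so his expected payoff is zero. By \eqref{eq:ob}, no bid below $v_i$ can then win with positive probability. So on $N$ we have $v_i\le Y_i=P=Y^*$ almost surely, and therefore $c_i\le\beta(Y^*)$.

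Consequently, up to a null set, $\{c_i>\beta(Y^*)\}$ is disjoint from $N$ and is contained in $\{b_i>\beta(Y^*)\}$. The pairs $(c_i,Y^*)$ and $(b_i,Y^*)$ have the same distribution, by (a) for $D\cup\{i\}$ and for $D$. So these two events coincide almost surely. Thus on $N$ both $b_i$ and $c_i$ are at most $\beta(Y^*)=\beta(P)$, which proves (b).
\end{proof}

\begin{remark}[\bf Dependent bids]
Suppose only that $v_i$ is independent of $Y_i$, that $Y_i$ has a continuous distribution function $K$, and that $K(b_i)>0$. With $U(v)=\max_y(v-y)K(y)$, inequality \eqref{eq:secure} still holds, and so $\E[r(1-e)]\le\E[r]-1$. The right side is observable. When it is small, winning bids are on average nearly optimal for an uninformed bidder.
\end{remark}

\subsection{Observational Equivalence with Cycles}

We need two lemmas. The first changes the beliefs of several bidders at once, while keeping both the values and the bids independent.

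Let $\mu$ be a distribution of types, where type $z$ has value $v(z)$ and bid $b(z)$, and $b(z)$ has distribution $G$. Give this distribution to every bidder in $W$. Give every other bidder the textbook types, with $b\sim G$ and $v=\xi(b)$. Each $i\in W$ has an out-neighbor in $W$, and we fix one, $j(i)$.

\begin{lemma}\label{lem:glue}
Let $a(z,z')$ satisfy $|a|\le1/(2n)$ and
\begin{enumerate}
\item[(A1)] for every $z$, $a(z,z')$ has mean zero given $v(z')$ when $z'\sim\mu$;
\item[(A2)] for every $z'$, $a(z,z')$ has mean zero given $b(z)$ when $z\sim\mu$.
\end{enumerate}
Draw the types with density $q=1+\sum_{i\in W}a(z_i,z_{j(i)})$ relative to the product of their distributions. Then each type keeps its marginal distribution, the values are independent, the bids are i.i.d., and the signals $t_i=z_i$ respect $\Gamma$. Bidders outside $W$ have the belief $K$. Type $z$ of a bidder in $W$ has the belief
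\begin{equation}\label{eq:belief}
K_z(y)=K(y)+G(y)^{n-2}\int a(z,z')1\{b(z')<y\}\,\mu(dz').
\end{equation}
\end{lemma}

\begin{proof}
Take expectations under the product distribution. By (A1), the $i$-th term of $q$ has mean zero given $z_i$ and all the values. By (A2), it has mean zero given $b_i$ and $z_{-i}$. So $q$ has conditional mean one given the values, given the bids, and given any single type. Given $(z_l,b_{-l})$, every term with $i\neq l$ has mean zero by (A2). This yields the stated beliefs.

To generate the signals, draw independent values, and let $\omega$ select $i\in W$ uniformly. Draw the type of every bidder other than $j(i)$ from its conditional distribution given his own value, using independent components of $\omega$. Draw $z_{j(i)}$ from its conditional distribution given $v_{j(i)}$, reweighted by $1+|W|\,a(z_i,\cdot)$. This is a probability distribution by (A1), and the draw depends only on $(v_{j(i)},v_i,\omega)$. Averaging over $i$ gives the density $q$.
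\end{proof}

Only one leak occurs in any given auction, and the bidders are not told which one. The second lemma says that the first order condition is sufficient for beliefs close to $K$.

\begin{lemma}\label{lem:br}
Let $B\subset B^+$ be compact intervals in $(0,1]$, with $B$ in the interior of $B^+$ relative to $(0,1]$. There is $\delta>0$ with the following property. Suppose that $\tilde K$ equals one on $[1,\infty)$ and is within $\delta$ of $K$, both uniformly on $[0,1]$ and in $C^2(B^+)$. Then $\tilde\xi(y)=y+\tilde K(y)/\tilde K'(y)$ satisfies $\tilde\xi(y)>y$ and $\tilde\xi'(y)\ge\frac12\min_{B^+}\xi'$ on $B^+$, and every $b\in B$ maximizes $(\tilde\xi(b)-y)\tilde K(y)$ over $y\ge0$.
\end{lemma}

\begin{proof}
For small $\delta$, $\tilde K$ and $\tilde K'$ are positive on $B^+$, and $\tilde\xi$ is close to $\xi$ in $C^1(B^+)$. The payoff has derivative $(\tilde\xi(b)-\tilde\xi(y))\tilde K'(y)$ on $B^+$, so $b$ is the best bid there. On $[0,1]\setminus B^+$, the unperturbed payoff $(\xi(b)-y)K(y)$ falls short of its maximum by a margin that is uniform in $b\in B$. The perturbation changes payoffs by $O(\delta)$. Bids above $1$ are worse than the bid $1$.
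\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $x_0\in(0,1)$ and a smooth function $\sigma_0\ge0$ that is positive exactly on $(0,1)$. For an interval $I=[\alpha,\alpha+\ell]\subset[x_0,1]$ and a small $\epsilon>0$, let
\[
\sigma(y)=\epsilon\ell\,\sigma_0\big((y-\alpha)/\ell\big).
\]
Implied constants depend only on $G$, $n$, $x_0$ and $\sigma_0$. Thus $\sigma=O(\epsilon\ell)$, $\sigma'=O(\epsilon)$ and $\sigma''=O(\epsilon/\ell)$.

\emph{Step 1: types.} A type is a bid $b\sim G$ together with a label $s$. If $b\in I$, the label is uniform on $\{-1,0,1\}$. Otherwise it is $0$. The value of type $(b,s)$ is
\[
v_s(b)=b+\frac1{\lambda(b)-s\sigma(b)} .
\]
So $v_0=\xi$, and $v_{\pm1}=\bar v\pm\Delta$, where
\[
\bar v(y)=y+\frac{\lambda(y)}{\lambda(y)^2-\sigma(y)^2},\qquad \Delta(y)=\frac{\sigma(y)}{\lambda(y)^2-\sigma(y)^2}.
\]
The function $\Delta$ and its first two derivatives obey the same bounds as those of $\sigma$, and $\bar v-\xi=O(\epsilon^2)$ in $C^2$. Hence $v_s'=\xi'+O(\epsilon)$. For small $\epsilon$, each $v_s$ is an increasing bijection from $I$ onto $\xi(I)$. The value distribution $F$ therefore has the stated support and density.

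\emph{Step 2: moving a rival's bid without moving his value.} For a bounded function $w$ on $\xi(I)$ and a type $z'=(y,s)$, let
\[
A_w(z')=\frac{3s\,w(v_s(y))\,v_s'(y)}{g(y)}\quad\text{if }s=\pm1,\qquad A_w(z')=0\quad\text{otherwise}.
\]
Then $|A_w|=O(\sup|w|)$. Substituting $u=v_s(y)$ for each of the two labels gives, for bounded $f$ and for $y\in I$,
\begin{equation}\label{eq:A}
\int A_w\,f(v(z'))\,d\mu=0,\qquad
\int A_w\,1\{b(z')<y\}\,d\mu=\int_{v_{-1}(y)}^{v_1(y)}w(u)\,du .
\end{equation}
The second integral on the left vanishes for $y\notin I$.

\emph{Step 3: beliefs.} For $b\in I$ define
\[
\gamma(b)=\frac{G(b)\,(\lambda(b)^2-\sigma(b)^2)}{2\bar v'(b)},\qquad w_b(u)=\gamma(b)\,(\bar v(b)-u).
\]
Set $a((b,s),z')=sA_{w_b}(z')$ if $s=\pm1$, and $a=0$ if $s=0$. Condition (A1) holds by \eqref{eq:A}. Condition (A2) holds because the labels $\pm1$ are equally likely. Also $|a|=O(\ell)$, so Lemma \ref{lem:glue} applies for small $\ell$. By \eqref{eq:belief} and \eqref{eq:A}, a type with label $0$ has the belief $K$, and a type $z=(b,s)$ with $s=\pm1$ has the belief
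\[
K_z=K+sG^{n-2}\psi_b,\qquad \psi_b(y)=2\gamma(b)\Delta(y)\,(\bar v(b)-\bar v(y)).
\]

\emph{Step 4: equilibrium.} We have $\psi_b(b)=0$ and $\psi_b'(b)=-G(b)\sigma(b)$. Therefore
\[
\frac{K_z'(b)}{K_z(b)}=\lambda(b)-s\sigma(b)=\frac1{v_s(b)-b},
\]
which is the first order condition of type $z$. The function $\psi_b$ vanishes outside $I$, and $\bar v(b)-\bar v(y)=O(\ell)$ on $I$. So $\psi_b=O(\epsilon)$ in $C^2$, uniformly in $\ell$. Lemma \ref{lem:br}, with $B=[x_0,1]$ and $B^+=[x_0/2,1]$, gives \eqref{eq:ob}. We have thus built a rationalization for all $\epsilon\le\epsilon_0$ and $\ell\le\ell_0$, where $\epsilon_0,\ell_0>0$ depend only on $G$, $n$, $x_0$ and $\sigma_0$.

\emph{Step 5: the value distribution changes.} Take $x_0<\beta(x)$ and place $\beta(x)$ in the interior of $I$. Write $\sigma=\epsilon\sigma_1$. For $\tau$ near zero, let $y(\tau)$ solve $y+1/(\lambda(y)-\tau\sigma_1(y))=x$. Then
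\[
F(x)-F^*(x)=\frac{G(y(\epsilon))+G(y(-\epsilon))-2G(y(0))}3=\frac{\epsilon^2}3(G\circ y)''(0)+o(\epsilon^2).
\]
Implicit differentiation gives $y'(0)=-\sigma_1/(\lambda^2\xi')$ and
\[
(G\circ y)''(0)=\frac{2g\,\sigma_1\sigma_1'}{\lambda^4(\xi')^2}+O(\sigma_1^2),
\]
with all functions evaluated at $\beta(x)$. Choose $\alpha$ so that $(\beta(x)-\alpha)/\ell$ is a fixed point of $(0,1)$ at which $\sigma_0'>0$. The first term is then positive and of order $\ell$, while the second is $O(\ell^2)$. Taking first $\ell$ and then $\epsilon$ small gives $F(x)>F^*(x)$. A point at which $\sigma_0'<0$ gives the reverse inequality.
\end{proof}

\begin{remark}[\bf Asymmetric bids]
Let the bids be independent, with distributions $G_i$ on $[0,1]$ that are regular with respect to $K_i=\prod_{j\ne i}G_j$. Restrict attention to equilibria in which almost every type wins with positive probability. Then $F_i$ is again identified exactly when $i\notin W$. In the proof of (i), \eqref{eq:key} now gives $b_i=\beta_i(v_i)$ almost surely, so $b^D=b$ and Step 3 is not needed. In the proof of (ii), bidder $i$'s values use $\lambda_i=K_i'/K_i$, while $\gamma$, $w_b$ and $A_w$ use the functions of bidder $j(i)$. His belief becomes $K_i+s(K_i/G_{j(i)})\psi_b$, and the first order condition is unchanged.
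\end{remark}

\section{The Identified Set for Bidder Surplus}\label{sec:surplus}

The perturbation in Theorem \ref{thm:main}(ii) is small. However, once bids are noisy functions of values, the noise can conceal much larger changes. Let
\[
S^*=\int_0^1(\xi(b)-b)K(b)\,dG(b)
\]
be the surplus per bidder in the textbook model.

\begin{theorem}\label{thm:surplus}
Let the bids be i.i.d.\ with a regular distribution, and let information be unrestricted.
\begin{enumerate}
\item[(i)] If values are known to be i.i.d., the identified set for $S_i$ is $[S^*,\infty]$.
\item[(ii)] There is $\pi>0$ such that, for every large $M$, some rationalization with independent values has $\Pr[v_1=M]=\pi$, with all other realizations of all values bounded by a constant.
\end{enumerate}
\end{theorem}

The lower bound in (i) follows from Corollary \ref{cor:bounds}. The constructions are in Appendix \ref{app}. Part (i) says that knowing values to be i.i.d.\ does nothing to bound surplus from above, nor to raise the lower bound. Part (ii) concerns counterfactuals. A second price auction with reserve price $M$ earns $\pi M$ in that rationalization. So under IPV the data give no upper bound on the optimal reserve price or on the optimal revenue.

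\section{Conclusion}

We have characterized the information structures under which i.i.d.\ bids identify independent private values. The inversion formula tolerates arbitrary signals as long as they cannot travel around a cycle. With a cycle, the same bids are consistent with other value distributions, and no test based on bids can tell these apart. What holds under every information structure is one-sided: the textbook surplus is the smallest that is consistent with the data. We have not described the whole identified set for the value distribution when values are independent and cycles are present, nor the role of the leak graph when bids are dependent.

\begin{thebibliography}{99}
\bibitem[Armstrong(2013)]{Armstrong} T.~B. Armstrong. Bounds in auctions with unobserved heterogeneity. \emph{Quantitative Economics}, 4(3):377--415, 2013.
\bibitem[Bergemann and Morris(2016)]{BM} D.~Bergemann and S.~Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11(2):487--522, 2016.
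\bibitem[Bergemann et~al.(2015)Bergemann, Brooks, and Morris]{BBM15} D.~Bergemann, B.~Brooks, and S.~Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3):921--957, 2015.
\bibitem[Bergemann et~al.(2017)Bergemann, Brooks, and Morris]{BBM17} D.~Bergemann, B.~Brooks, and S.~Morris. First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica}, 85(1):107--143, 2017.
\bibitem[Chassang et~al.(2022)Chassang, Kawai, Nakabayashi, and Ortner]{CKNO} S.~Chassang, K.~Kawai, J.~Nakabayashi, and J.~Ortner. Robust screens for noncompetitive bidding in procurement auctions. \emph{Econometrica}, 90(1):315--346, 2022.
\bibitem[Doval et~al.(2025)Doval, Eilat, Liu, and Zhou]{DELZ} L.~Doval, R.~Eilat, T.~Liu, and Y.~Zhou. Revealed information. arXiv:2411.13293, 2025.
\bibitem[Fang and Morris(2006)]{FM} H.~Fang and S.~Morris. Multidimensional private value auctions. \emph{Journal of Economic Theory}, 126(1):1--30, 2006.
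\bibitem[Guerre et~al.(2000)Guerre, Perrigne, and Vuong]{GPV} E.~Guerre, I.~Perrigne, and Q.~Vuong. Optimal nonparametric estimation of first-price auctions. \emph{Econometrica}, 68(3):525--574, 2000.
\bibitem[Haile and Tamer(2003)]{HT} P.~A. Haile and E.~Tamer. Inference with an incomplete model of English auctions. \emph{Journal of Political Economy}, 111(1):1--51, 2003.
\bibitem[Kim and Che(2004)]{KC} J.~Kim and Y.-K. Che. Asymmetric information about rivals' types in standard auctions. \emph{Games and Economic Behavior}, 46(2):383--397, 2004.
\bibitem[Krasnokutskaya(2011)]{Kras} E.~Krasnokutskaya. Identification and estimation of auction models with unobserved heterogeneity. \emph{Review of Economic Studies}, 78(1):293--327, 2011.
\bibitem[Li et~al.(2002)Li, Perrigne, and Vuong]{LPV} T.~Li, I.~Perrigne, and Q.~Vuong. Structural estimation of the affiliated private value auction model. \emph{RAND Journal of Economics}, 33(2):171--193, 2002.
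\bibitem[Magnolfi and Roncoroni(2023)]{MR} L.~Magnolfi and C.~Roncoroni. Estimation of discrete games with weak assumptions on information. \emph{Review of Economic Studies}, 90(4):2006--2041, 2023.
\bibitem[Syrgkanis et~al.(2017)Syrgkanis, Tamer, and Ziani]{STZ} V.~Syrgkanis, E.~Tamer, and J.~Ziani. Inference on auctions with weak assumptions on information. arXiv:1710.03830, October 2017.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:surplus}}\label{app}

A bidder with a very high value must almost always win, so his rivals must bid low whenever he appears. We first create types that let them do so, and then add the high values.

Start from Steps 1--4 of the proof of Theorem \ref{thm:main}(ii). Let $W$ be the set of all bidders, $j(i)=i+1\bmod n$, $x_0=1/2$ and $I=[1-2\ell,1-\ell]$. Write $T=[1-\ell,1]$, and call the types that bid above $1-\ell$ \emph{top types}. We choose constants in the order $\epsilon,\kappa,\ell,\eta,M_0,\theta$. The constants $C$ do not depend on $M_0$, $\theta$ or $M$.

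\subsection{Retreat types}

Take a constant $\kappa>0$ with $|A_\kappa|\le1/(2n)$. By \eqref{eq:A}, a type $z$ with $a(z,\cdot)=A_\kappa$ has the belief $\hat K=K+2\kappa G^{n-2}\Delta$. On $I$ this belief is $C^2$, and its derivative is positive because $|A_\kappa|<1$. For $x\in T$, let $\hat b(x)$ be the smallest maximizer of $(\xi(x)-y)\hat K(y)$.

The payoff $(\xi(x)-y)K(y)$ increases on $[0,1-2\ell]$ and varies by $O(\ell^2)$ on $[1-2\ell,1]$. The belief $\hat K$ equals $K$ outside $I$, and exceeds it by an amount of order $\kappa\epsilon\ell$ at the midpoint of $I$. So for small $\ell$, $\hat b(x)$ lies in the interior of $I$. By the first order condition, $\xi(x)$ equals $y+\hat K(y)/\hat K'(y)$ at $y=\hat b(x)$. Thus $x$ is a Lipschitz function of $\hat b(x)$. The image of $G$ restricted to $T$ under $\hat b$ therefore has a bounded density $h$ relative to $G$.

Add \emph{retreat types}, indexed by $x\in T$, with measure $\eta\,dG(x)$, value $\xi(x)$, bid $\hat b(x)$ and $a(z,\cdot)=A_\kappa$. To keep the bid distribution $G$, reduce the probability of label $0$ at $b\in I$ to $\frac13-\eta h(b)$. For this label set
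\[
a(z,\cdot)=-\zeta(b)A_\kappa,\qquad \zeta(b)=\frac{\eta h(b)}{\frac13-\eta h(b)} .
\]
Its belief is then $K-\zeta(b)(\hat K-K)$. For small $\eta$, Lemma \ref{lem:br} supplies a value at which $b$ is optimal, and we assign that value. Every $A_w$ is zero on retreat types and on label $0$. Conditions (A1) and (A2) still hold.

Let $\mu$ be the resulting type distribution, and let $Q_0$ be the joint distribution given by Lemma \ref{lem:glue}. It has density at least $1/2$ relative to $\mu^{\otimes n}$. The function $a$ vanishes when either argument is a top type. So top types have the belief $K$, and we can change their values without losing the independence of values or changing any belief.

Choose disjoint compact intervals $J<J'$ in the interior of $T$, with equal positive $G$-measure. Top types with $b\in J\cup J'$ are given a value $u(b)\in\xi(T)$. It is defined below, and on each interval $u'$ is bounded below by a positive constant. A top type \emph{retreats} when it is replaced by the retreat type with the same value.

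\subsection{Adding high values}

Let $\mu^+$ be $\mu$ conditioned on a bid in $J\cup J'$, and let $\pi=\theta\,G(J\cup J')$. Define the probability distribution $\mu^-$ by $\mu=\pi\mu^++(1-\pi)\mu^-$. For $2M_0\le M\le\infty$, let $H$ be the distribution that puts mass $1-2^{-n}$ on $M_0$ and spreads the rest over $[M_0,M]$ with density proportional to $v^{-2}$. For $v\ge M_0$ it satisfies $H((v,\infty))\le M_0/v$, and its mean tends to infinity with $M$. Consider the following experiment.

\begin{enumerate}
\item Mark each bidder independently with probability $\pi$. Marked bidders draw independent values from $H$.
\item Assign each marked bidder to $J$ or $J'$. A single marked bidder is assigned by a fair coin. If there are several and some value exceeds $M_0$, assign the highest value to $J'$ and the others to $J$. If there are several and all values equal $M_0$, randomize so that, given the marked set, all assignments are equally likely overall. This is possible because the previous case uses each assignment with probability at most $2^{-n}$.
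\item Marked bidders draw independent bids from $G$ conditioned on their intervals. The type of a marked bidder is his value and his bid.
\item Unmarked bidders draw independent types from $\mu^-$, and all top types among them retreat. There is one exception. If $i$ is the only marked bidder, then a top type of bidder $j(i)$ stays in place with a probability that depends on his bid and on the type of $i$. This probability is specified below.
\end{enumerate}

Let $R'$ be the distribution of types in the experiment, restricted to the event that someone is marked. Let $R$ be obtained from $R'$ by replacing each marked bidder with the top type that makes the same bid. Our rationalization is
\[
Q=Q_0-R+R'.
\]

\emph{$Q$ is a probability distribution.} Given the marked set, the marked bids are i.i.d.\ from $G$ conditioned on $J\cup J'$. So each marked bidder contributes a factor $\theta$ to the density of $R$ relative to $\mu^{\otimes n}$. Each unmarked bidder contributes a bounded factor, because the values of top types have a bounded density on $\xi(T)$ and those of retreat types have a density bounded away from zero. Hence $R\le C\theta\mu^{\otimes n}\le Q_0$ for small $\theta$. Also, $R$ and $R'$ have the same mass.

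\emph{Bids and values are i.i.d.} The measures $R$ and $R'$ have the same bids, so bids are distributed under $Q$ as under $Q_0$. Let $F^\pm$ be the value distributions of $\mu^\pm$. Retreating does not change values, so the value marginal of $R$ is
\[
\big(\pi F^++(1-\pi)F^-\big)^{\otimes n}-\big((1-\pi)F^-\big)^{\otimes n}.
\]
The first term is the value marginal of $Q_0$. The value marginal of $R'$ is the same expression with $H$ in place of $F^+$. So under $Q$ the values are i.i.d.\ with distribution $\pi H+(1-\pi)F^-$.

\subsection{Incentives}

Replacing $R$ by $R'$ changes no bid, and changes the type of no unmarked bidder. So the only beliefs to examine are those of marked types and those of top types that bid in $J\cup J'$.

\emph{Marked types.} Condition on bidder $i$ being marked, with value $v$ and bid $b$. Given $v$, the probability that he is the only marked bidder and is assigned to a given interval is $(1-\pi)^{n-1}/2$. So for small $\theta$, he is the only marked bidder with conditional probability $p\ge1/2$. Otherwise $Y_i$ is the bid of a marked rival. Let $\varphi$ be the contribution of this event to the conditional density of $Y_i$. There are three cases.
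\begin{itemize}
\item If $v=M_0$, then $\varphi\le C\theta$.
\item If $v>M_0$ and $b\in J$, then the event requires a marked rival with a higher value, so $\varphi\le C\theta M_0/v$.
\item If $v>M_0$ and $b\in J'$, then $\varphi$ is supported on $J$.
\end{itemize}
Let $\tilde\varphi=\varphi$ in the first two cases and $\tilde\varphi=0$ in the third. Let $d_v(y)=(v-1)/(v-y)^2$. For $M_0\ge2$ and $y\in[0,1]$,
\[
\frac1{2v}\le d_v(y)\le\frac1{M_0-1}.
\]
For small $\theta$ we thus have $\tilde\varphi\le d_v$. Under $\mu^-$ the bid has a density $g^-\ge g/2$ on $T$. Let bidder $j(i)$ stay at a bid $y\in T$ with probability $(d_v(y)-\tilde\varphi(y))/(p\,g^-(y))$, which is at most one for large $M_0$.

The conditional density of $Y_i$ on $T$ is then $d_v$, plus an extra term on $J$ in the third case. Since $\int_y^1d_v=1-(v-1)/(v-y)$, the belief $L_{v,b}$ of the marked type satisfies
\begin{equation}\label{eq:ER}
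L_{v,b}(y)\le\frac{v-1}{v-y}
\end{equation}
on $T$. Equality holds on all of $T$ if $b\in J$, and on $[\max J,1]$ if $b\in J'$.

For $y<1-\ell$, the event $y<Y_i\le1-\ell$ has conditional probability at least $p\,(G(1-\ell)-G(y))$. This is at least $c(1-\ell-y)$ for a constant $c>0$. The right side of \eqref{eq:ER} has slope at most $1/(M_0-1)$, so \eqref{eq:ER} extends to $[0,1]$ when $M_0$ is large. Hence the bid $b$ earns $v-1$, and no bid earns more.

\emph{Top types.} A top type that bids $b\in J\cup J'$ loses a fraction $\theta$ of its mass to the marked types. Its belief becomes
\[
\tilde K=\frac{K-\theta L_b}{1-\theta},
\]
where $L_b$ is the average of $L_{v,b}$ given $b$. On the interval where \eqref{eq:ER} holds with equality, $L_b$ is an average of the functions $(v-1)/(v-y)$. This average depends on $b$ only through whether $b\in J$ or $b\in J'$. It does not depend on $u$, and it is bounded in $C^2$ uniformly in $M$.

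For small $\theta$, Lemma \ref{lem:br} therefore applies, with $(B,B^+)=(J,T)$ or $(J',[\max J,1])$. Define $u(b)=b+\tilde K(b)/\tilde K'(b)$. Then $b$ is optimal at the value $u(b)$. As required earlier, $u'$ is bounded below, and $u(b)\in\xi(T)$ because $u$ tends to $\xi$ uniformly as $\theta\to0$.

So $Q$ is a rationalization for all $\theta\le\theta_0$, where $\theta_0>0$ does not depend on $M$.

\subsection{Surplus}

Types that bid below $1-2\ell$ earn their textbook payoffs. All other unmarked types have values below $\xi(1)+1$, and total mass $O(\ell)$. A marked type earns $v-1$. Hence
\[
S_i=S^*+O(\ell)+\pi\int(v-1)\,H(dv),
\]
where the implied constant depends only on $G$ and $n$. For finite $M$, $S_i$ is continuous in $\theta\in[0,\theta_0]$, since $\theta$ enters only through $\pi$ and $\tilde K$.

Fix a finite target $S>S^*$. Choose $\ell$ so small that $S_i<S$ at $\theta=0$. Choose $M$ so large that $S_i>S$ at $\theta=\theta_0$. Some intermediate $\theta$ gives $S_i=S$. The textbook model gives $S^*$, and $M=\infty$ gives $S_i=\infty$. This proves (i).

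For (ii), allow only bidder $1$ to be marked, give him the value $M\ge M_0$ when he is marked, and change the values of top types only for him. There are then never two marked bidders, so $\varphi=0$, and this was the only place where the tail bound on $H$ was used. The same argument gives a rationalization with independent values, for a value of $\theta$ that does not depend on $M$. \qed

\end{document}
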